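\documentclass[11pt]{article}
\usepackage[a4paper,left=2.9cm,right=2.9cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrm{1}}
\newcommand{\err}{\mathrm{err}}

\title{\textbf{Learning independent cascade models\\ from final outcomes in polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
\noindent Records of a contagion often show which nodes of a network were seeded and which were eventually infected, but not the times or the order of the infections. Polynomially many such records are known to suffice for learning the independent cascade model. Whether it can be learned from them in polynomial time has remained open. We settle this question for proper learning. For undirected networks we show that the log-likelihood, although \#P-hard to evaluate, is concave in the cumulative hazards of the edges. This gives a polynomial-time learner for every graph and every seed distribution, with a worst-case Hellinger rate that is optimal up to a logarithm. When nodes are seeded independently and their total hazards are bounded, a simpler estimator recovers the graph from logarithmically many records. For directed networks we show that no polynomial-time proper learner exists unless $\mathrm{NP}=\mathrm{RP}$.
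\end{abstract}

\section{Introduction}
\label{sec:intro}

The independent cascade model \citep{kempe03} is a standard description of how a disease, a product or a piece of news spreads through a network. Some nodes are seeded, and every infected node gets one chance to infect each of its neighbors. The transmission probabilities must be learned from past cascades. When infection times are recorded, the likelihood factorizes over the nodes, and there is a well-developed theory for this model and its continuous-time variants \citep{netrapalli12,abrahao13,daneshmand14,pouget15}. Often, however, only the final outcome is available, as in a survey taken after an outbreak or a marketing campaign. Each infected node may then be either a cause or an effect of its infected neighbors. The likelihood becomes a sum over all transmission histories and no longer factorizes.

\citet{narasimhan15} studied learning from seed sets and final outcomes in the PAC framework. For a network with $p$ nodes and $m$ edges, and an arbitrary seed distribution, they showed that about $p^3m/\varepsilon^2$ cascades suffice to predict infections with excess squared loss $\varepsilon$. They obtained a polynomial-time algorithm only when infection times are also observed. \citet{du14} and \citet{he16} approximated the infection probabilities by combinations of randomly drawn coverage functions. Their guarantees depend on how well the distribution used for these draws matches the unknown network, and are not polynomial in general. The message-passing method of \citet{lokhov16} accommodates incomplete records but relies on a tree approximation.

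Recovering the graph itself from such data was proposed by \citet{amin14}. They gave efficient algorithms for trees and supported the extension to other sparse graphs by experiments. \citet{hoffmann19} recovered the edges of a bounded-degree graph from final outcomes when each cascade has a single, unobserved, uniformly distributed seed, using a number of cascades at least linear in $p$. To our knowledge, neither a polynomial-time learner nor a hardness result has been available for general graphs and seed distributions.

We show that the answer depends on whether transmission is symmetric. In an undirected network, the likelihood of an outcome is the product of two factors: the probability that the remaining nodes escape, and the probability that the infected nodes are connected to the seeds. The first is log-linear in the cumulative hazards of the edges. We deduce from the theory of Lorentzian polynomials \citep{branden20} that the second is log-concave in the same parameters. The likelihood can therefore be maximized in polynomial time, with no condition on the graph, the transmission probabilities or the seeds. About $m/\varepsilon$ cascades suffice, and the guarantee covers the joint law of the outcome. Under independent seeding, we also give an estimator which uses, for each node, only the cascades that the node escaped. It recovers graphs of bounded total hazard from $O(\log p)$ cascades. Lastly, we prove that fitting a directed network is NP-hard, even when the graph is given and the model is correctly specified.

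\section{The final-outcome likelihood and its concavity}
\label{sec:likelihood}

Let $V$ be a set of $p\geq2$ nodes and $E$ a set of $m\geq1$ undirected candidate edges. If the network is unknown, $E$ consists of all pairs. Each edge $e$ is \emph{open} with probability $\pi_e\in[0,1]$, independently of the other edges and of the seed set $S\subseteq V$. The \emph{outcome} $A$ is the set of nodes joined to $S$ by a path of open edges, including $S$ itself. This is the law of the final infected set in the independent cascade model with symmetric probabilities, since a cascade tries each edge at most once.

We observe $n\geq2$ independent copies $(S_i,A_i)$ of $(S,A)$. In running times, arithmetic operations and exponentials are counted at unit cost.

\subsection{An additive hazards parametrization}

Following \citet{netrapalli12}, we work with
\[
  w_e:=-\log(1-\pi_e)\in[0,\infty],
\]
and set $w_{uv}:=0$ when $\{u,v\}\notin E$. The true parameter is denoted by $w^0$. A node $v$ exposed to an infected set $B$ escapes with probability $\exp(-\sum_{u\in B}w_{uv})$. Thus the $w_e$ are cumulative hazards, and they add.

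Let $\partial A$ be the set of edges with exactly one end in $A$. Let $G_{S,A}$ be the multigraph obtained from the subgraph induced by $A$ by merging $S$ into one node and deleting loops. For a multigraph $G$, let $R_G(w)$ be the probability that its open edges connect all its nodes. The outcome equals $A$ exactly when $\partial A$ is closed and the open edges connect $G_{S,A}$. These events involve disjoint sets of edges, so
\begin{equation}
\label{eq:lik}
  P_w(A\mid S)=\exp\Big(-\sum_{e\in\partial A}w_e\Big)\,R_{G_{S,A}}(w).
\end{equation}
Call $(S,A)$ \emph{feasible} if $S\subseteq A$ and $G_{S,A}$ is connected. For $S=\emptyset$, only $A=\emptyset$ is feasible, and we take $G_{S,A}$ to be a single node. Every observed pair is feasible.

\subsection{Concavity and the form of the score}

The second factor in \eqref{eq:lik} is an all-terminal network reliability, whose exact evaluation is \#P-hard \citep{provan83}. Nevertheless, it has the following property.

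\begin{theorem}
\label{thm:concave}
For every connected multigraph $G$, the function $\log R_G$ is concave on the positive orthant. Consequently, for any feasible pairs $(S_i,A_i)$, the log-likelihood
\[
  \ell(w):=\sum_{i=1}^n\log P_w(A_i\mid S_i)
\]
is concave on $(0,\infty)^E$.
\end{theorem}

All proofs are in the appendix. The idea here is to give each edge a Poisson number of contacts with mean $w_e$. The contact patterns that connect $G$ satisfy an exchange property, and the generating polynomials of such families are log-concave. A related use of the substitution $\pi_e=1-e^{-w_e}$ is due to \citet{dughmi11}, who showed that it makes the expected rank of a random subset of a matroid concave.

To exploit concavity we need gradients. Let $H$ be the set of open edges of $G_{S,A}$, drawn under $w$ conditionally on connecting $G_{S,A}$. Define
\begin{equation}
\label{eq:score}
  g_e:=\frac{\ind(e\text{ is a bridge of }H)}{e^{w_e}-1}-\ind(e\in\partial A),\qquad e\in E.
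\end{equation}
Lemma~\ref{lem:score} shows that $g$ has mean $\nabla\log P_w(A\mid S)$. An edge is thus credited when it is indispensable for explaining the infections, and charged when it joins an infected node to a node that escaped. Imputing a random graph to analyze final outcomes is an established Bayesian device \citep{demiris05}. For our purpose, it matters that $H$ can be drawn exactly in expected polynomial time, by a theorem of \citet{guo19}.

\section{Learning from final outcomes}
\label{sec:learning}

We first consider prediction under an arbitrary seed distribution, where the parameters need not be identifiable. We then consider recovery of the network when nodes are seeded independently.

\subsection{The general case of arbitrary seed distributions}

The \emph{influence function} is $F_w(S,v):=P_w(v\in A\mid S)$. Its excess squared loss, the criterion of \citet{narasimhan15}, is
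\begin{equation}
\label{eq:err}
  \err(w):=\E_S\Big[p^{-1}\sum_{v\in V}\{F_w(S,v)-F_{w^0}(S,v)\}^2\Big].
\end{equation}
We control the squared Hellinger distance between the joint laws of $(S,A)$,
\[
  h^2(w,w'):=\E_S\sum_{A}\{P_w(A\mid S)^{1/2}-P_{w'}(A\mid S)^{1/2}\}^2 .
\]
For each $S$, total variation distance is at most Hellinger distance. Hence $\err(w)\leq h^2(w,w^0)$.

\begin{algorithm}[Likelihood ascent]
\label{alg:mle}
Given $\delta\in(0,1)$, set
\[
  a:=(mn)^{-1},\qquad b:=\log(2/a),\qquad T:=\lceil 25(mnb/a)^2\log(2/\delta)\rceil .
\]
Let $W:=[a,b]^E$ and choose any $w^1\in W$.
\begin{enumerate}
\item For $t=1,\ldots,T$ do:
  \begin{enumerate}
  \item (\textit{Imputation}). Draw $i$ uniformly from $\{1,\ldots,n\}$. Draw $H$ for $(S_i,A_i)$ under $w^t$, and compute $g^t$ from \eqref{eq:score}.
  \item (\textit{Update}). Let $w^{t+1}$ be the Euclidean projection of $w^t+abT^{-1/2}g^t$ onto $W$.
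  \end{enumerate}
\item Return $\hat w:=T^{-1}\sum_{t=1}^Tw^t$.
\end{enumerate}
\end{algorithm}

Our main result places no restriction on degrees or cycles. It allows transmission probabilities of $0$ and $1$, and cascades that reach most of the network.

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:mle} runs in expected time polynomial in $p$, $n$ and $\log(2/\delta)$.
\begin{enumerate}
\item[(i)] For any feasible data, with probability at least $1-\delta/2$,
\[
  \ell(\hat w)\geq\sup_{w\in[0,\infty]^E}\ell(w)-2 .
\]
\item[(ii)] If the data are generated by any $w^0\in[0,\infty]^E$ and any seed distribution, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:rate}
  \err(\hat w)\leq h^2(\hat w,w^0)\leq\frac{12m\log(2mn)+4\log(2/\delta)+8}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

The learner is proper, in that its output is itself an independent cascade model on $(V,E)$. It can therefore be simulated, or passed to an algorithm for influence maximization. Part (i) does not require the model to be correct.

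Apart from the logarithm, the Hellinger bound cannot be improved in general. On a star whose center is always the only seed, the outcome is a vector of $m$ independent Bernoulli variables. The minimax squared Hellinger risk for that family is of order $\min(1,m/n)$.

The theorem also applies to parameter estimation. For $r>0$, let $\kappa$ be the infimum of $h^2(w,w^0)$ over all $w$ having some transmission probability at distance at least $r$ from its true value. Distinguishing $w^0$ from each of these alternatives takes at least of order $1/\kappa$ observations. By \eqref{eq:rate}, about $m/\kappa$ observations suffice for Algorithm~\ref{alg:mle} to estimate every probability to within $r$. In this sense, whenever polynomially many observations determine the parameters, they can be found in polynomial time.

\subsection{The special case of independent seeding}

The bound \eqref{eq:rate} is informative only when $n$ exceeds the number of candidate edges. Far fewer observations are needed under the following assumptions.

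\begin{assumption}
\label{ass:seeds}
Each node $u$ is seeded independently with a known probability $q_u\in[\gamma,1-\gamma]$, where $\gamma>0$.
\end{assumption}

\begin{assumption}
\label{ass:width}
For a known $\Lambda>0$, every node $v$ satisfies $\sum_uw^0_{uv}\leq\Lambda$.
\end{assumption}

Assumption~\ref{ass:seeds} describes a randomized seeding experiment. Assumption~\ref{ass:width} allows unbounded degrees. Since $\Lambda$ may exceed one, it also allows an infected node to cause more than one further infection on average.

Fix $v$, and write $w^0_v:=(w^0_{uv})_{u\neq v}$. Let $\Theta$ be the set of nonnegative vectors $(\theta_u)_{u\neq v}$ with sum at most $\Lambda$, and write $\theta(B):=\sum_{u\in B}\theta_u$. For $u\neq v$, define
\begin{equation}
\label{eq:stat}
  d_u(\theta;S,A):=\ind(v\notin A)\,e^{\theta(A\setminus\{v\})}\Big\{\frac{\ind(u\in S)}{q_u}-1\Big\}.
\end{equation}
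Among the cascades that $v$ escaped, nodes close to $v$ were seeded less often than average. At $\theta=0$, the mean of \eqref{eq:stat} measures this deficit, a marginal association of the kind used for trees by \citet{amin14}. On a general graph it also reflects indirect transmission. At $\theta=w_v^0$, however, the exponential weight undoes the selection and all the deficits vanish. This cancellation underlies the final-size identities of \citet{ball86}.

Lemma~\ref{lem:monotone} shows that, in an undirected network, the mean of $d(\theta;S,A)$ has positive inner product with $\theta-w_v^0$ at every other $\theta\in\Theta$. We can therefore move towards $w_v^0$ by multiplicative updates. The resulting method is related to those of \citet{vuffray16} and \citet{klivans17} for Ising models.

\begin{algorithm}[Survivor reweighting]
\label{alg:survivor}
Set $K:=e^\Lambda/\gamma$ and $\eta:=K^{-1}(2n^{-1}\log p)^{1/2}$. For each $v\in V$, start from $z_u:=1$, $u\neq v$, and do:
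\begin{enumerate}
\item For $i=1,\ldots,n$, set $\theta^i:=\Lambda z/(1+\sum_uz_u)$, and then multiply each $z_u$ by $\exp\{-\eta\,d_u(\theta^i;S_i,A_i)\}$.
\item Return $\hat\theta_v:=n^{-1}\sum_{i=1}^n\theta^i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:recovery}
Suppose that Assumptions~\ref{ass:seeds}--\ref{ass:width} hold. Algorithm~\ref{alg:survivor} uses $O(np^2)$ operations, and with probability at least $1-\delta$,
\[
  \max_{v\in V}\|\hat\theta_v-w_v^0\|_2^2\leq5\Lambda e^{3\Lambda}\gamma^{-3}\{n^{-1}\log(p/\delta)\}^{1/2}.
\]
In particular, suppose that every nonzero hazard is at least $w_{\min}$ and that
\[
  n>400\Lambda^2e^{6\Lambda}\gamma^{-6}w_{\min}^{-4}\log(p/\delta).
\]
Then, on the same event, thresholding the estimates at $w_{\min}/2$ recovers the graph exactly.
\end{theorem}

Some exponential dependence on $\Lambda$ is unavoidable. Join $u$ and $u'$ by an edge of hazard $\Lambda-1$, and attach $v$ by an edge of hazard $1$ to either $u$ or $u'$. The two models can be coupled to give the same outcome whenever $\{u,u'\}$ is open. Telling them apart thus takes at least of order $e^\Lambda$ observations.

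\section{Beyond symmetric transmission -- directed networks}
\label{sec:directed}

In a directed network, each arc $(u,v)$ is open independently with probability $1-e^{-w_{uv}}$. The outcome is the set of nodes reachable from $S$ along open arcs. The statistical part of the proof of Theorem~\ref{thm:main} uses only the independence of the edges. Hence a maximizer of the likelihood over $W$ still satisfies \eqref{eq:rate}, and any obstacle must be computational.

By an \emph{efficient proper learner} we mean a randomized algorithm which is given a graph, an accuracy $\varepsilon$ and access to independent observations. It must run in time polynomial in $p$ and $1/\varepsilon$. With probability at least $2/3$, it must return hazards $\hat w$ on the given graph with $\err(\hat w)\leq\varepsilon$, whatever the true hazards and the seed distribution. For undirected graphs, Algorithm~\ref{alg:mle} is such a learner once it is stopped at a large constant multiple of the bound on its expected running time.

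\begin{theorem}
\label{thm:hard}
If there is an efficient proper learner for directed graphs, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The hardness holds although the learner is only asked to match the marginal infection probabilities. In the construction, the data show that certain pairs of nodes are joined by a one-way link of known strength, without showing its direction. They also bound the total hazard into each node. An accurate model must orient all the links consistently with these bounds, which is an NP-hard problem.

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:hard} determine the complexity of properly learning independent cascades from final outcomes. The undirected model is learnable in polynomial time at nearly the best worst-case Hellinger rate. The directed model obeys the same statistical bound, but is NP-hard to fit.

Concavity is preserved under linear reparametrization. Theorem~\ref{thm:concave} therefore also covers regression models in which the hazard of an edge is linear in observed covariates. Infection from outside the network can be included by adding a node that is always seeded.

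Several questions remain. Theorem~\ref{thm:hard} does not exclude an efficient improper learner for directed networks, whose predictions need not come from a cascade model on the given graph. The running time proved for Algorithm~\ref{alg:mle} is a polynomial of high degree, and we have not studied either algorithm numerically. We have also not tried to optimize the dependence on $w_{\min}$ and $\gamma$ in Theorem~\ref{thm:recovery}. Finally, the factorization \eqref{eq:lik} requires the seeds and the status of every node to be recorded. With unobserved nodes the likelihood is a sum of such terms, and our argument for concavity no longer applies.

\section*{Appendix: proofs}

We rely on two substantial results from the literature, stated as the first two lemmas. Write $\mathbb{N}:=\{0,1,\ldots\}$, $x^\alpha:=\prod_ix_i^{\alpha_i}$ and $\alpha!:=\prod_i\alpha_i!$. Let $\mathbf{e}_i$ be the $i$th unit vector.

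\begin{lemma}[\citealp{branden20}, Theorems 2.30 and 3.10]
\label{lem:lorentz}
Let $J\subset\mathbb{N}^k$ be a nonempty set of vectors with a common coordinate sum. Suppose that whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-\mathbf{e}_i+\mathbf{e}_j\in J$. Then $\log\sum_{\alpha\in J}x^\alpha/\alpha!$ is concave on $(0,\infty)^k$.
\end{lemma}

The case where $J$ is the set of bases of a matroid is due to \citet{anari21}.

\begin{lemma}[\citealp{guo19}]
\label{lem:sampler}
Let the edges of a connected undirected graph be open independently with probabilities $\pi_e\in(0,1)$. The set of open edges, conditioned on connecting all nodes, can be sampled exactly in expected time polynomial in the size of the graph and $1/\min_e\pi_e$.
\end{lemma}

The lemma extends to multigraphs. Replace each class of parallel edges by one edge, open when some member of the class is. After sampling, draw the members of each open class conditionally on at least one being open, which can be done one edge at a time.

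\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Number the edges of $G$ by $1,\ldots,k$. Let $\mathcal{C}$ be the set of $\nu\in\mathbb{N}^k$ whose support connects $G$, and write $|\nu|:=\sum_e\nu_e$. An edge is open with the probability that a Poisson variable of mean $w_e$ is positive. Hence
\begin{equation}
\label{eq:poisson}
  R_G(w)=e^{-(w_1+\cdots+w_k)}\sum_{\nu\in\mathcal{C}}\frac{w^\nu}{\nu!}.
\end{equation}
For an integer $N>k$, add a coordinate with index $0$ and define the nonempty set
\[
  J_N:=\{(\nu_0,\nu)\in\mathbb{N}\times\mathcal{C}\,:\,\nu_0+|\nu|=N\}.
\]
We check the exchange property. Let $\alpha,\beta\in J_N$ with $\alpha_i>\beta_i$. Suppose first that the edges in the support of $\alpha-\mathbf{e}_i$ still connect $G$. Then any $j$ with $\alpha_j<\beta_j$ will do, and one exists because the coordinate sums agree.

Otherwise $i$ is an edge, $\alpha_i=1$, $\beta_i=0$, and removing $i$ from the support of $\alpha$ leaves exactly two components. The support of $\beta$ connects $G$, so it contains an edge $j$ between these components. We have $j\neq i$, and $i$ was the only such edge in the support of $\alpha$. Thus $\alpha_j=0<\beta_j$ and $\alpha-\mathbf{e}_i+\mathbf{e}_j\in J_N$.

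Apply Lemma~\ref{lem:lorentz} to $J_N$, fix $x_0=N$, and multiply the polynomial by $N!/N^N$. It follows that
\[
  f_N(w):=\sum_{\nu\in\mathcal{C},\,|\nu|\leq N}\frac{N!}{(N-|\nu|)!\,N^{|\nu|}}\,\frac{w^\nu}{\nu!}
\]
is log-concave on $(0,\infty)^k$. The first fraction is at most one, and tends to one for each $\nu$ as $N\to\infty$. By dominated convergence, $f_N(w)$ tends to the sum in \eqref{eq:poisson}, which is finite and positive. The logarithm of that sum is therefore concave. It differs from $\log R_G$ by a linear function, so $\log R_G$ is concave. The claim for $\ell$ follows from \eqref{eq:lik}.
\end{proof}

\begin{lemma}
\label{lem:score}
For feasible $(S,A)$ and $w\in W$, the vector in \eqref{eq:score} satisfies $\E g=\nabla\log P_w(A\mid S)$ and $\|g\|_2\leq m^{1/2}/a$.
\end{lemma}

\begin{proof}
The first factor in \eqref{eq:lik} contributes $-\ind(e\in\partial A)$ to the gradient. Let $e$ be an edge of $G:=G_{S,A}$. Let $I_e$ be the probability that the other open edges connect $G$ together with $e$, but not without it. The function $R_G$ is affine in $\pi_e$ with slope $I_e$, so $\partial R_G/\partial w_e=e^{-w_e}I_e$. The probability that $e$ is a bridge of $H$ is $\pi_eI_e/R_G$. Dividing this by $e^{w_e}-1=\pi_ee^{w_e}$ gives $\partial\log R_G/\partial w_e$, as required. The norm bound follows from $e^{w_e}-1\geq a$ and $a\leq1$.
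\end{proof}

The next lemma controls the effect of truncating and rounding the hazards.

\begin{lemma}
\label{lem:compare}
The inequality $P_{w'}(A\mid S)\geq e^{-1/n}P_w(A\mid S)$ holds for all $S$ and $A$ in each of the following cases:
\begin{enumerate}
\item[(i)] $w\in[0,\infty]^E$, and $w'$ is obtained by truncating its coordinates to $[a,b]$;
\item[(ii)] $w,w'\in W$ and $\|w-w'\|_\infty\leq a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability $P_w(A\mid S)$ is a sum, over configurations of open and closed edges, of products with one factor per edge. Since $ma=1/n$, it suffices to show that each factor under $w'$ is at least $e^{-a}$ times its value under $w$.

In case (i), raising $w_e$ to $a$ increases the probability of being open, and leaves probability $e^{-a}$ of being closed. Lowering $w_e$ to $b$ increases the probability of being closed, and leaves probability $1-a/2\geq e^{-a}$ of being open. In case (ii), both $-x$ and $\log(1-e^{-x})$ have derivatives bounded by $1/a$ in absolute value on $[a,b]$.
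\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $W$ we have $\pi_e\geq1-e^{-a}\geq1/(2mn)$. The running time therefore follows from Lemma~\ref{lem:sampler} and the choice of $T$.

For (i) we use the usual analysis of projected gradient steps \citep{zinkevich03}. Let $w^*$ maximize $\ell$ over $W$. Put $D:=bm^{1/2}$ and $L:=m^{1/2}/a$. Then $W$ has diameter at most $D$, $\|g^t\|_2\leq L$, and the step size is $\tau:=D/(LT^{1/2})$. Projection does not increase the distance to $w^*$, so
\[
  \|w^{t+1}-w^*\|_2^2\leq\|w^t-w^*\|_2^2-2\tau\langle g^t,w^*-w^t\rangle+\tau^2L^2.
\]
Summing over $t$ gives $\sum_t\langle g^t,w^*-w^t\rangle\leq DLT^{1/2}$.

By Lemma~\ref{lem:score}, the variables $\langle n^{-1}\nabla\ell(w^t)-g^t,w^*-w^t\rangle$ are martingale differences bounded by $2DL$. By the Azuma--Hoeffding inequality, their sum is at most $2DL\{2T\log(2/\delta)\}^{1/2}$ with probability at least $1-\delta/2$. On this event, Theorem~\ref{thm:concave} gives
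\[
  \ell(w^*)-\ell(\hat w)\leq\frac1T\sum_{t=1}^T\langle\nabla\ell(w^t),w^*-w^t\rangle
  \leq5nDL\Big\{\frac{\log(2/\delta)}{T}\Big\}^{1/2}\leq1 .
\]
Lemma~\ref{lem:compare}(i) shows that $\ell(w^*)\geq\ell(w)-1$ for every $w\in[0,\infty]^E$. This proves (i).

For (ii) we use a standard likelihood ratio argument; see \citet{wong95}. Let $\mathcal{W}$ consist of the points of $W$ whose coordinates lie in $a+a^2\mathbb{N}$. Since $b\leq2/a$,
\[
  |\mathcal{W}|\leq(1+b/a^2)^m\leq(2mn)^{3m}.
\]
For fixed $w$, Markov's inequality applied to the square root of the likelihood ratio gives
\[
  \Pr\{\ell(w)\geq\ell(w^0)-3\}\leq e^{3/2}\{1-h^2(w,w^0)/2\}^n\leq\exp\{3/2-nh^2(w,w^0)/2\}.
\]
By the union bound, with probability at least $1-\delta/2$, every $w\in\mathcal{W}$ with $\ell(w)\geq\ell(w^0)-3$ satisfies
\begin{equation}
\label{eq:grid}
  nh^2(w,w^0)\leq3+6m\log(2mn)+2\log(2/\delta).
\end{equation}
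Suppose that this event and the one in (i) both occur. Choose $\tilde w\in\mathcal{W}$ with $\|\tilde w-\hat w\|_\infty\leq a^2$. By Lemma~\ref{lem:compare}(ii), $\ell(\tilde w)\geq\ell(\hat w)-1\geq\ell(w^0)-3$, so \eqref{eq:grid} applies to $\tilde w$. The same lemma gives
\[
  h^2(\hat w,\tilde w)\leq2(1-e^{-1/(2n)})\leq1/n.
\]
The inequality $h^2(\hat w,w^0)\leq2h^2(\hat w,\tilde w)+2h^2(\tilde w,w^0)$ now yields \eqref{eq:rate}.
\end{proof}

\begin{lemma}
\label{lem:monotone}
Suppose that Assumptions~\ref{ass:seeds}--\ref{ass:width} hold. Fix $v$ and put $\mu(\theta):=\E\,d(\theta;S,A)$. Then, for every $\theta\in\Theta$,
\[
  \langle\mu(\theta),\theta-w_v^0\rangle\geq\gamma^2e^{-2\Lambda}\|\theta-w_v^0\|_2^2 .
\]
\end{lemma}

\begin{proof}
Put $\beta:=\theta-w_v^0$. Delete $v$, and call the components formed by the remaining open edges \emph{clusters}. Let $C_u$ be the cluster of $u$, and let $B$ be the union of the clusters that contain a seed.

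We have $v\notin A$ exactly when $v$ is not seeded and all edges between $v$ and $B$ are closed. In that case $A=B$. The seeding of $v$ and the edges at $v$ are independent of the clusters and of the other seeds. Therefore
\[
  \mu_u(\theta)=(1-q_v)\,\E\Big[e^{\beta(B)}\Big\{\frac{\ind(u\in S)}{q_u}-1\Big\}\Big].
\]
By independence of the seeds, every function $f$ satisfies
\[
  \E\Big[f(S)\Big\{\frac{\ind(u\in S)}{q_u}-1\Big\}\Big]=\E\big[\ind(u\notin S)\{f(S\cup\{u\})-f(S)\}\big].
\]
Apply this to $e^{\beta(B)}$, conditionally on the clusters. Seeding $u$ leaves $B$ unchanged if $u\in B$, and otherwise adds $C_u$ to it. Hence
\[
  \mu_u(\theta)=(1-q_v)\,\E\big[\ind(u\notin B)\,e^{\beta(B)}\{e^{\beta(C_u)}-1\}\big].
\]
Multiplying by $\beta_u$ and summing over $u$, one cluster at a time, we obtain
\begin{equation}
\label{eq:clusters}
  \langle\mu(\theta),\beta\rangle=(1-q_v)\,\E\sum_{C}e^{\beta(B)}\beta(C)\{e^{\beta(C)}-1\},
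\end{equation}
where $C$ ranges over the clusters without a seed.

Every term in \eqref{eq:clusters} is nonnegative, so we may keep only the singletons. The set $\{u\}$ is a cluster without a seed with probability at least $\gamma e^{-\Lambda}$. Both $\beta(B)$ and $\beta(B\cup\{u\})$ are at least $-\Lambda$. By the mean value theorem, the term for $\{u\}$ is then
\[
  \beta_u\{e^{\beta(B\cup\{u\})}-e^{\beta(B)}\}\geq e^{-\Lambda}\beta_u^2 .
\]
Since $1-q_v\geq\gamma$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Each pair $(v,i)$ takes $O(p)$ operations. Fix $v$ and write $d^i:=d(\theta^i;S_i,A_i)$, so that $\|d^i\|_\infty\leq K$. Append to $\theta^i/\Lambda$ a coordinate which makes its sum equal to one, and assign loss zero to that coordinate. The iteration is then the exponential weights method with $p$ experts and losses in $[-K,K]$. Its regret is at most $\eta^{-1}\log p+\eta nK^2/2$ for every sequence of losses \citep[Theorem 2.2]{cesa06}. Since $w_v^0\in\Theta$,
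\[
  \sum_{i=1}^n\langle d^i,\theta^i-w_v^0\rangle\leq\Lambda K(2n\log p)^{1/2}.
\]
The $i$th summand lies in $[-2\Lambda K,2\Lambda K]$. Given the earlier observations, its mean is $\langle\mu(\theta^i),\theta^i-w_v^0\rangle$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/p$,
\[
  \sum_{i=1}^n\langle\mu(\theta^i),\theta^i-w_v^0\rangle
  \leq\Lambda K(2n\log p)^{1/2}+2\Lambda K\{2n\log(p/\delta)\}^{1/2}
  \leq5\Lambda K\{n\log(p/\delta)\}^{1/2}.
\]
By Lemma~\ref{lem:monotone} and Jensen's inequality, the left-hand side is at least $n\gamma^2e^{-2\Lambda}\|\hat\theta_v-w_v^0\|_2^2$. A union bound over $v$ proves the first claim. Under the stated condition on $n$, the bound is smaller than $w_{\min}^2/4$, which proves the second.
\end{proof}

The hardness proof starts from a known orientation problem; see \citet{ebenlendr14}. We include the short reduction. Consider a simple graph of maximum degree three, with edge weights $k_e\in\{1,2\}$ and node capacities $c_v\in\{0,1,2\}$. Call an orientation \emph{admissible} if, for each $v$, the edges pointing into $v$ have total weight at most $c_v$.

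\begin{lemma}
\label{lem:orient}
Deciding whether an admissible orientation exists is NP-hard.
\end{lemma}

\begin{proof}
Satisfiability is NP-hard when each clause has at most three literals and each literal occurs at most twice \citep[Proposition 9.3]{papadimitriou94}. Create a node of capacity $2$ for each literal. Create a node for each clause, with capacity one less than its number of literals. Join complementary literals by an edge of weight $2$, and join each clause to its literals by edges of weight $1$.

Given a satisfying assignment, point each edge of weight $2$ to the false literal. From each clause, point one edge to a true literal and the others to the clause. This orientation is admissible.

Conversely, given an admissible orientation, declare false the literals that receive an edge of weight $2$. These receive no other edge. Every clause has an outgoing edge, which must therefore point to a true literal.
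\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance of the orientation problem, with node set $U$.

\emph{The network and the seeds.} Replace each edge by arcs in both directions. Add a node $o$ with an arc to every node of $U$. For each edge $e=\{u,v\}$, add two nodes $s_{e,3}$ and $s_{e,4}$, each with arcs to $u$ and $v$. Add also a node $z_e$ with arcs from $u$ and $v$. The seed distribution is uniform on the sets
\[
  S_v:=\{o\}\cup(U\setminus\{v\}),\qquad S_{e,j}:=\{o,s_{e,j}\}\cup(U\setminus e),
\]
where $v\in U$, $e$ is an edge and $j\in\{3,4\}$. Let $M$ be the number of these sets.

Consider arbitrary hazards on this network. Let $t_v$ be the total hazard into $v$ from $U\cup\{o\}$. Under $S_v$, the node $v$ escapes with probability $e^{-t_v}$.

Under $S_{e,j}$, with $e=\{u,v\}$, let $x$ and $y$ be the total hazards from the seeds into $u$ and $v$. Put $\rho:=e^{w_{uv}}$ and $\sigma:=e^{w_{vu}}$. The probabilities that neither node, only $u$, and only $v$ is infected are
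\begin{equation}
\label{eq:pair}
  Q_0=e^{-x-y},\qquad Q_u=(1-e^{-x})e^{-y}/\rho,\qquad Q_v=(1-e^{-y})e^{-x}/\sigma .
\end{equation}
When $\rho$ and $\sigma$ are finite, we have $Q_0+\rho Q_u=e^{-y}$ and $Q_0+\sigma Q_v=e^{-x}$. Thus
\begin{equation}
\label{eq:identity}
  (Q_0+\rho Q_u)(Q_0+\sigma Q_v)=Q_0 .
\end{equation}

\emph{The true hazards.} Suppose that an admissible orientation exists. Give each edge $e$ the hazard $k_e\log2$ in its direction, and zero in the opposite direction. By admissibility, we can choose $w_{ov}\geq0$ so that $t_v=c_v\log2$. Choose the hazards out of $s_{e,j}$ so that
\[
  e^x=1+j\rho,\qquad e^y=1+j\sigma .
\]
These hazards are nonnegative: the required values of $x$ and $y$ are at least $\log4$, while the other seeds contribute at most $\log4$. Give infinite hazard to the arcs into $z_e$.

Under $S_v$, the node $v$ now escapes with probability $2^{-c_v}$. Since $\{\rho,\sigma\}=\{1,2^{k_e}\}$, under $S_{e,j}$ we have
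\begin{equation}
\label{eq:target}
  Q_0=\{(1+j)(1+j2^{k_e})\}^{-1}\geq1/85,\qquad Q_u=Q_v=jQ_0 .
\end{equation}
Each $z_e$ is infected exactly when an end of $e$ is, and each $s_{e,j}$ is infected only when seeded. Hence the law of $(S,A)$ does not depend on the admissible orientation. It can be sampled from the instance alone.

\emph{Recovering an orientation.} Let $\zeta\in(0,1/8)$ be a small absolute constant, and suppose that $\err(\hat w)\leq\zeta^2/(Mp)$. By \eqref{eq:err}, every infection probability under each of the $M$ seed sets is then correct to within $\zeta$. Hats denote quantities computed under $\hat w$, and the constants in $O(\cdot)$ are absolute. Since $2^{-c_v}\geq1/4$, the seed set $S_v$ gives
\begin{equation}
\label{eq:total}
  \hat t_v=c_v\log2+O(\zeta).
\end{equation}
Fix $e=\{u,v\}$. Under $S_v$, the true probability that $z_e$ escapes is zero. Its fitted value is at least $(1/4-\zeta)\exp(-\hat w_{uz_e})$. Thus the arc $(u,z_e)$ is closed under $\hat w$ with probability at most $8\zeta$. The seed set $S_u$ gives the same bound for $(v,z_e)$.

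Under $S_{e,j}$, the fitted probability that $z_e$ escapes therefore lies between $\hat Q_0$ and $\hat Q_0+8\zeta$. Its true value is $Q_0$, so $|\hat Q_0-Q_0|\leq9\zeta$. The nodes $v$ and $u$ escape with probabilities $Q_0+Q_u$ and $Q_0+Q_v$, and likewise under $\hat w$. Hence $\hat Q_u$ and $\hat Q_v$ are correct to within $10\zeta$.

For small $\zeta$, \eqref{eq:pair} and \eqref{eq:target} show that $\hat\rho\leq1/\hat Q_u$ and $\hat\sigma\leq1/\hat Q_v$ are bounded by an absolute constant. Applying \eqref{eq:identity} to $\hat w$ and dividing by $Q_0^2$ gives
\[
  (1+j\hat\rho)(1+j\hat\sigma)=(1+j)(1+j2^{k_e})+O(\zeta),\qquad j=3,4.
\]
These are two independent linear equations in $\hat\rho+\hat\sigma$ and $\hat\rho\hat\sigma$. They yield
\[
  \hat\rho+\hat\sigma=1+2^{k_e}+O(\zeta),\qquad\hat\rho\hat\sigma=2^{k_e}+O(\zeta).
\]
It follows that $(\hat\rho-\hat\sigma)^2=(2^{k_e}-1)^2+O(\zeta)$, and so
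\[
  \max(\hat w_{uv},\hat w_{vu})=k_e\log2+O(\zeta).
\]
Orient each edge in the direction of its larger fitted hazard. Each node has degree at most three, so by \eqref{eq:total} the weight pointing into $v$ is at most $c_v+O(\zeta)$. This weight is an integer. For $\zeta$ small enough, the orientation is therefore admissible.

\emph{The reduction.} Given any instance, simulate observations from the law described above. Run the learner with $\varepsilon=\zeta^2/(Mp)$ for its polynomial time bound. Accept if it returns hazards whose orientation is admissible. An instance with no admissible orientation is never accepted. Any other instance is accepted with probability at least $1/2$, allowing for the negligible error of simulating rational probabilities with coin flips. By Lemma~\ref{lem:orient}, $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
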